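\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,array}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\fml}{\mathit{fml}}
\newcommand{\Empty}{\mathit{Empty}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\tail}{\mathit{tail}}
\newcommand{\sh}{\mathit{shift}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cfg}[1]{\langle #1\rangle}
\newcommand{\TInt}[1]{\{\nu\mid #1\}}
\newcommand{\TRef}[3]{\Pi #1.(#2\ \kw{ref}^{#3})}
\newcommand{\LetIn}[3]{\kw{let}\ #1=#2\ \kw{in}\ #3}
\newcommand{\Fail}{\kw{AliasFail}}
\newcommand{\pcase}[1]{\par\medskip\noindent\textbf{Case} #1.\ }

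\title{A Short Soundness Proof for Ownership Refinement Types\\
with Pointer Arithmetic and Nested Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujiwara, Matsushita, Suenaga, and Igarashi gave an ownership refinement type
system for a first-order imperative language with pointer arithmetic and nested
arrays. They showed that a well-typed program can stop only by returning or by
failing an alias check. Their proof, by progress and preservation, maintains two
runtime invariants and rebuilds a typing derivation after each step.
We prove the same theorem, for the same calculus, with four lemmas.
We interpret a typed value as a function from pointers to $[0,\infty]$ that
records how much of each cell it claims; a violated refinement claims $\infty$.
Subtyping then becomes an inequality, type addition becomes addition, and the
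only invariant is that the claims do not exceed the heap.
An induction on finite executions proves soundness without transforming any
typing derivation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A refinement type restricts a value by a predicate, as in the type
$\TInt{\nu>0}$ of positive integers. When such types describe mutable cells, an
assignment may have to change the type of a cell. This \emph{strong update} is
sound only if no alias goes on relying on the old type.

The \textsc{ConSORT} system of Toman et al.~\cite{consort} controls aliases by
fractional ownership. The fractions held for a cell total at most one, a writer
needs the whole cell, and a pointer with fraction zero knows nothing about the
contents. Tanaka et al.~\cite{tanaka} let the fraction vary with an array index
in order to handle pointer arithmetic. Fujiwara et al.~\cite{fmsi} let it depend
on the indices of enclosing arrays as well, which makes it possible to type
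programs over jagged matrices.

The main theorem of Fujiwara et al.\ is type soundness
\cite[Theorem~3.1]{fmsi}. Their proof, the only one we know of, derives it from
initialization, preservation, and progress, supported by more than thirty
auxiliary lemmas. Its length has two sources. First, satisfaction of refinements
and consistency of ownership are separate invariants, so most operations are
analyzed twice. Second, every reduct must be typed again, which calls for
weakening, substitution, and inversion of typing derivations.

In this paper, we remove both sources. We give a value $v$ at a type $\tau$ a
single meaning, its \emph{demand} $\sem{v:\tau}$. In a given heap, the demand
assigns a number in $[0,\infty]$ to every pointer. For example, let $0<q\le1$
and
\[
 T_q=\TRef{i}{\TInt{i=0\implies\nu>0}}{(i=0\Rightarrow q)} ,
\]
the type of a pointer that owns a fraction $q$ of one cell containing a positive
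integer. The demand of an address $p$ at $T_q$ is $q$ times the indicator
$\one_p$ if the cell does contain a positive integer. Otherwise it is $\infty$.
Our invariant is
\[
 \text{the sum of all demands}\ \le\ \text{the indicator of the allocated cells}.
\]
This one inequality says that the refinements hold, that the owned cells exist,
and that no cell is claimed more than once in total.

A demand depends only on the cells to which it gives positive weight, and this
explains strong updates at every nesting depth. If $p$ has type $T_1$, it uses
up all the weight available at $p$. Every other demand is therefore zero at $p$,
and a write to $p$ leaves it unchanged.

\subsection*{Contributions}
We give a self-contained proof of the soundness theorem for the whole calculus
of~\cite{fmsi}, including recursive functions, both alias checks, and arrays of
any depth. We use the rules and well-formedness conditions of the extended
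version of that paper, which accompanies its Rocq development, and add no
hypothesis. The proof consists of two short structural inductions, one
calculation for each primitive operation, and one induction on executions. It
invokes no lemma of~\cite{fmsi} and no soundness theorem for a program logic.
The techniques are adapted from amortized resource analysis and permission
logics, as Section~\ref{sec:related} explains. Our contribution is the proof
that results from combining them for this calculus.

\subsection*{Organization}
Section~\ref{sec:language} recalls the language. Section~\ref{sec:types} recalls
the type system, states the theorem, and reduces it to one lemma about demands.
Section~\ref{sec:proofs} contains all the remaining proofs.
Section~\ref{sec:discussion} compares the argument with the original one,
Section~\ref{sec:related} covers related work, and Section~\ref{sec:conclusion}
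concludes.

\section{Target Language}
\label{sec:language}

The definitions in this section and in
Sections~\ref{sec:typesyntax}--\ref{sec:rules} are those of~\cite{fmsi}, in a
more compact layout.

\subsection{Syntax}
Let $w,x,y,z$ range over variables, $n$ over integers, and $\varphi$ over
first-order formulae about integers. Simple types and expressions are
\[
\begin{array}{rcl}
\tau^- &::=& \kw{int}\mid\tau^-\ \kw{ref}\\
b &::=& n\mid\kw{null}\mid y-z\mid y\boxplus z\mid {*y}
   \mid\kw{alloc}\ y:\tau^-\ \kw{ref}\mid f(y_1,\dots,y_k)\mid e\\
e &::=& x\mid\LetIn{x}{b}{e}\mid
   \kw{ifnp}\ x\ \kw{then}\ e\ \kw{else}\ e\mid x:=y;\,e\\
  &\mid& \kw{alias}(x=y\boxplus z);\,e\mid\kw{alias}(x={*y});\,e
   \mid\kw{assert}(\varphi);\,e .
\end{array}
\]
A program $\cfg{D,e}$ has a main expression $e$ and a finite set $D$ of
definitions $f\mapsto(x_1,\dots,x_k)e_f$. The parameters of a definition are
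pairwise distinct, and so are the arguments of a call. Substitution avoids
capture, and bound variables may be renamed.

\subsection{Operational Semantics}
An \emph{address} $(a,i)$ consists of a base $a$ from a countably infinite set
and an offset $i\in\Z$. A \emph{pointer} $p$ is an address or $\kw{null}$, and a
\emph{value} is a pointer or an integer. We put $(a,i)\boxplus j=(a,i+j)$ and
$\kw{null}\boxplus j=\kw{null}$. A configuration is $\Fail$ or $\cfg{H,R,e}$,
where the heap $H$ and the register file $R$ are finite maps to values, from
addresses and from variables respectively.

Figure~\ref{fig:semantics} defines reduction.\footnote{In~\cite{fmsi} the
freshness test for a base $a$ is $(a,0)\notin\dom(H)$. This is equivalent to
ours on reachable heaps, since every allocated block starts at offset $0$ and
no cell is freed.} A false assertion, a null or out-of-bounds read or write,
and an operand of the wrong kind all leave the configuration stuck.

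\begin{figure}[t]
\small
\emph{Binding steps.} For any $x'\notin\dom(R)$,
\[
 \cfg{H,R,\LetIn{x}{b}{e}}\longrightarrow_D\cfg{H',R[x'\mapsto u],[x'/x]e}
\]
in the following cases.
\[
\begin{array}{lll}
\toprule
b&\text{condition}&u\\
\midrule
n,\ \kw{null},\ y&&n,\ \kw{null},\ R(y)\text{, respectively}\\
y-z&R(y),R(z)\in\Z&R(y)-R(z)\\
y\boxplus z&R(y)\text{ is a pointer},\ R(z)\in\Z&R(y)\boxplus R(z)\\
{*y}&R(y)\in\dom(H)&H(R(y))\\
\kw{alloc}\ y:\tau^-\ \kw{ref}&R(y)\in\Z,\ a\text{ does not occur in }\dom(H)&(a,0)\\
\bottomrule
\end{array}
\]
Here $H'=H$, except that allocation adds the cells $(a,j)$ for $0\le j<R(y)$.
They contain $0$ if $\tau^-=\kw{int}$ and $\kw{null}$ otherwise.

\medskip
\emph{Other steps.} These keep $R$, and only assignment changes $H$.
\begin{itemize}
\item $x:=y;\,e$ goes to $e$ with heap $H[R(x)\mapsto R(y)]$ if $R(x)\in\dom(H)$.
\item $\kw{ifnp}\ x\ \kw{then}\ e\ \kw{else}\ e'$ goes to $e$ if $R(x)\le0$ and
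 to $e'$ if $R(x)>0$.
\item $\kw{assert}(\varphi);\,e$ goes to $e$ if $\varphi$ is valid after
 substituting the integer entries of $R$.
\item $\kw{alias}(x=y\boxplus z);\,e$, for a pointer $R(y)$ and an integer
 $R(z)$, goes to $e$ if $R(x)=R(y)\boxplus R(z)$ and to $\Fail$ otherwise.
\item $\kw{alias}(x={*y});\,e$ goes to $e$ if $H(R(y))=R(x)$, and to $\Fail$ if
 $R(y)=\kw{null}$ or $H(R(y))\ne R(x)$.
\item $\LetIn{x}{f(y_1,\dots,y_k)}{e}$ goes to
 $\LetIn{x}{[y_1/x_1,\dots,y_k/x_k]e_f}{e}$ if $D$ contains
 $f\mapsto(x_1,\dots,x_k)e_f$.
\end{itemize}
\emph{Context steps.} If $\cfg{H,R,e_0}$ goes to $\cfg{H',R',e_0'}$ or to
$\Fail$, then $\cfg{H,R,\LetIn{x}{e_0}{e}}$ goes to
$\cfg{H',R',\LetIn{x}{e_0'}{e}}$ or to $\Fail$, respectively.
\caption{Operational semantics. A rule applies only if the lookups it uses are
defined.}
\label{fig:semantics}
\end{figure}

\section{Type System}
\label{sec:types}

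\subsection{Types}
\label{sec:typesyntax}
Types, written $\tau,\alpha,\beta$, and ownership terms are
\[
 \tau::=\TInt{\varphi}\mid\TRef{z}{\tau}{r},\qquad
 r::=\mathbf 0\mid\varphi\Rightarrow q,\ r\qquad(q\in\mathbb Q\cap[0,1]).
\]
The integer type $\TInt{\varphi}$ binds the special variable $\nu$. A reference
type binds the index $z$ in both $\tau$ and $r$. An ownership term evaluates to
the $q$ of its first true guard, or to $0$ if there is none. We write
$\kw{int}$ for $\TInt{\top}$ and $|\tau|$ for the simple type underlying $\tau$.
Two operations on types occur in the rules.
\begin{itemize}
\item The type $\tau^{=x}$ is $\TInt{\varphi\land\nu=x}$ if
 $\tau=\TInt{\varphi}$, and is $\tau$ if $\tau$ is a reference type.
\item For $w\ne z$, the type $\sh_z(\TRef{w}{\tau}{r})$ is obtained by
 substituting $w-z$ for $w$ in $\tau$ and $r$ and keeping the binder $\Pi w$.
\end{itemize}

A \emph{type environment} $\Gamma$ is a finite map from variables to types.
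Writing $\Gamma,x:\tau$ presupposes $x\notin\dom(\Gamma)$, and
$\Gamma[x\hookleftarrow\tau]$ replaces an existing binding. The \emph{integer
variables} of $\Gamma$ are those with an integer type. A \emph{function type}
$\cfg{\Delta}\to\cfg{\Delta'\mid\tau}$ gives the parameter types before and
after a call, and the result type. Both $\Delta$ and $\Delta'$ list the
parameters in order, with the same simple types.

\paragraph{Well-formedness.}
Define
\[
 \Empty(\TInt{\varphi})=\forall\nu.\,\varphi,\qquad
 \Empty(\TRef{z}{\tau}{r})=\forall z.\,(r=0\land\Empty(\tau)).
\]
A type is \emph{well formed} under $\Gamma$ if its free variables are integer
variables of $\Gamma$ and, for each reference type $\TRef{z}{\tau}{r}$ occurring
in it, the formula $r=0\implies\Empty(\tau)$ is valid. As in~\cite{fmsi},
everything in a judgment is required to be well formed. The types in an
environment are well formed under that environment, and a result type is well
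formed under the output environment. An assertion mentions only integer
variables of the input environment.

\subsection{Auxiliary Judgments}
Let $\fml(\Gamma)$ be the conjunction of $[x/\nu]\varphi$ over the bindings
$x:\TInt{\varphi}$ of $\Gamma$. We write $\Gamma\models\varphi$ if
$\fml(\Gamma)\implies\varphi$ holds under every integer valuation. Here
$\varphi$ may compare the values of ownership terms. Subtyping and type addition
are defined by
\[
\frac{\Gamma\models\varphi_1\implies\varphi_2}
     {\Gamma\vdash\TInt{\varphi_1}\le\TInt{\varphi_2}}
\qquad
\frac{\Gamma,z:\kw{int}\models r_1\ge r_2\qquad
      \Gamma,z:\kw{int}\vdash\alpha_1\le\alpha_2}
     {\Gamma\vdash\TRef{z}{\alpha_1}{r_1}\le\TRef{z}{\alpha_2}{r_2}}
\]
\[
\frac{\Gamma\models\varphi_1\land\varphi_2\iff\varphi_3}
     {\Gamma\vdash\TInt{\varphi_1}+\TInt{\varphi_2}\approx\TInt{\varphi_3}}
\qquad
\frac{\Gamma,z:\kw{int}\models r_1+r_2=r_3\qquad
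      \Gamma,z:\kw{int}\vdash\alpha_1+\alpha_2\approx\alpha_3}
     {\Gamma\vdash\TRef{z}{\alpha_1}{r_1}+\TRef{z}{\alpha_2}{r_2}
       \approx\TRef{z}{\alpha_3}{r_3}}
\]
Equivalence $\tau_1\approx\tau_2$ is subtyping in both directions. The judgment
$\tau_1+\tau_2\approx\tau_3+\tau_4$ says that both pairs add up to a common
type. All these judgments relate only types with the same simple type. Finally,
$\Gamma\le\Gamma'$ means that $\dom(\Gamma')\subseteq\dom(\Gamma)$ and
$\Gamma\vdash\Gamma(x)\le\Gamma'(x)$ for every $x\in\dom(\Gamma')$.

\subsection{Typing Rules}
\label{sec:rules}
The judgment $\Gamma\vdash e:\tau\Rightarrow\Gamma'$ has an input environment
$\Gamma$ and an output environment $\Gamma'$. It also depends on a map $\Theta$
from function names to function types, which we leave implicit. There are
sixteen rules. Four of them are
\[
\frac{\Gamma\vdash\tau_1+\tau_2\approx\Gamma(x)}
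     {\Gamma\vdash x:\tau_1^{=x}\Rightarrow\Gamma[x\hookleftarrow\tau_2]}
\ (\rn{T-Var})
\]
\[
\frac{\Gamma\le\Gamma_1\qquad\Gamma_1\vdash e:\tau_1\Rightarrow\Gamma_1'\qquad
      \Gamma_1'\le\Gamma'\qquad\Gamma_1'\vdash\tau_1\le\tau}
     {\Gamma\vdash e:\tau\Rightarrow\Gamma'}
\ (\rn{T-Sub})
\]
\[
\frac{\Gamma\vdash e_0:\tau_0\Rightarrow\Gamma_0\qquad
      \Gamma_0,x:\tau_0\vdash e_1:\tau\Rightarrow(\Gamma',x:\tau')}
     {\Gamma\vdash\LetIn{x}{e_0}{e_1}:\tau\Rightarrow\Gamma'}
\ (\rn{T-Let})
\]
\[
\frac{\Theta(f)=\cfg{\Delta}\to\cfg{\Delta'\mid\tau_f}\qquad
      \Xi,\theta\Delta',x:\theta\tau_f\vdash e_1:\tau\Rightarrow(\Gamma',x:\tau')}
     {\Xi,\theta\Delta\vdash\LetIn{x}{f(y_1,\dots,y_k)}{e_1}:\tau\Rightarrow\Gamma'}
\ (\rn{T-Call})
\]
In \rn{T-Call}, $\theta=[y_1/x_1,\dots,y_k/x_k]$ renames the parameters, both as
declared names and inside types, and $\Xi$ consists of the caller's other
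bindings.

We call the other twelve \emph{step rules} and list them in
Figure~\ref{fig:rules}. Each concludes $\Gamma\vdash e:\tau\Rightarrow\Gamma'$
from the listed premises and a typing of the continuation $e_1$ of $e$. This
typing is $\Gamma_1\vdash e_1:\tau\Rightarrow(\Gamma',x:\tau')$ for some $\tau'$
if $e$ binds $x$, and $\Gamma_1\vdash e_1:\tau\Rightarrow\Gamma'$ otherwise. A
conditional has two continuations, and both must be typed.

\begin{figure}[t]
\footnotesize
\[
\begin{array}{@{}lll@{}}
\toprule
\text{Rule and head of }e&\text{Premises}&\Gamma_1\\
\midrule
\rn{T-Int}:\ \kw{let}\ x=n&&\Gamma,x:\TInt{\nu=n}\\[3pt]
\rn{T-Null}:\ \kw{let}\ x=\kw{null}
 &\tau_x\text{ a reference type},\ \models\Empty(\tau_x)&\Gamma,x:\tau_x\\[3pt]
\rn{T-Minus}:\ \kw{let}\ x=y-z&y,z\text{ integer variables}
 &\Gamma,x:\TInt{\nu=y-z}\\[3pt]
\rn{T-If}:\ \kw{ifnp}\ x&\Gamma(x)=\TInt{\varphi}
 &\kw{then}:\ \Gamma[x\hookleftarrow\TInt{\varphi\land\nu\le0}]\\
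&&\kw{else}:\ \Gamma[x\hookleftarrow\TInt{\varphi\land\nu>0}]\\[3pt]
\rn{T-Assert}:\ \kw{assert}(\varphi)&\Gamma\models\varphi&\Gamma\\
\midrule
\rn{T-AddPtr}:&z\text{ an integer variable}
 &\Gamma[y\hookleftarrow\tau_y],x:\tau_x\\
\quad\kw{let}\ x=y\boxplus z&\Gamma\vdash\tau_y+\sh_z(\tau_x)\approx\Gamma(y)\\[3pt]
\rn{T-AliasAddPtr}:&z\text{ an integer variable},\ x\ne y
 &\Gamma[x\hookleftarrow\tau_x][y\hookleftarrow\tau_y]\\
\quad\kw{alias}(x=y\boxplus z)
 &\Gamma\vdash\sh_z(\Gamma(x))+\Gamma(y)\approx\sh_z(\tau_x)+\tau_y\\
\midrule
\rn{T-Deref}:&\Gamma(y)=\TRef{z}{\alpha}{r},\quad\Gamma,z{=}0\models r>0
 &\Gamma[y\hookleftarrow\TRef{z}{\alpha'}{r}],x:\tau_x\\
\quad\kw{let}\ x={*y}&\Gamma,z{=}0\vdash\beta+\tau_x\approx\alpha\\
&\Gamma,x:\tau_x,z{=}0\vdash\alpha'\approx\beta^{=x}\\
&\Gamma,x:\tau_x,z{\ne}0\vdash\alpha'\approx\alpha\\[3pt]
\rn{T-AliasDeref}:&\Gamma(y)=\TRef{z}{\alpha}{r},\quad\Gamma,z{=}0\models r>0
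 &\Gamma[x\hookleftarrow\tau_x][y\hookleftarrow\TRef{z}{\alpha'}{r}]\\
\quad\kw{alias}(x={*y})&\alpha\text{ a reference type}\\
&\Gamma,z{=}0\vdash\Gamma(x)+\alpha\approx\tau_x+\alpha'\\
&\Gamma,z{\ne}0\vdash\alpha'\approx\alpha\\
\midrule
\rn{T-Assign}:&\Gamma(x)=\TRef{z}{\alpha}{r},\quad\Gamma,z{=}0\models r=1
 &\Gamma[x\hookleftarrow\TRef{z}{\alpha'}{r}][y\hookleftarrow\tau_y]\\
\quad x:=y&\Gamma\vdash\beta+\tau_y\approx\Gamma(y)\\
&\Gamma,z{=}0\vdash\alpha'\approx\beta^{=y}\\
&\Gamma,z{\ne}0\vdash\alpha'\approx\alpha\\[3pt]
\rn{T-MkIntArray}:&(\dagger),\quad\alpha=\TInt{0\le z<y\implies\nu=0}
 &\Gamma,x:\TRef{z}{\alpha}{r}\\
\quad\kw{let}\ x=\kw{alloc}\ y:\kw{int}\ \kw{ref}\\[3pt]
\rn{T-MkNestedArray}:&(\dagger),\quad|\alpha|=\tau^-\,\kw{ref},\quad\models\Empty(\alpha)
 &\Gamma,x:\TRef{z}{\alpha}{r}\\
\quad\kw{let}\ x=\kw{alloc}\ y:(\tau^-\,\kw{ref})\,\kw{ref}\\
\bottomrule
\end{array}
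\]
\caption{Step rules. In an environment, $z{=}0$ and $z{\ne}0$ stand for
$z:\TInt{\nu=0}$ and $z:\TInt{\nu\ne0}$. Premise $(\dagger)$ says that $y$ is an
integer variable and $\Gamma,z:\kw{int}\models r=(0\le z<y\Rightarrow1)$.}
\label{fig:rules}
\end{figure}

We write $\vdash\cfg{D,e}$ if there is a well-formed $\Theta$, defined on exactly
the function names of $D$, with two properties. First, for every definition
$f\mapsto(x_1,\dots,x_k)e_f$ in $D$, the type
$\Theta(f)=\cfg{\Delta}\to\cfg{\Delta'\mid\tau_f}$ has parameters
$x_1,\dots,x_k$, and $\Delta\vdash e_f:\tau_f\Rightarrow\Delta'$. Second,
$\emptyset\vdash e:\tau\Rightarrow\Gamma'$ for some $\tau$ and $\Gamma'$.

\subsection{Soundness}

\begin{theorem}[Soundness; Fujiwara et al.~\cite{fmsi}]
\label{thm:soundness}
Suppose $\vdash\cfg{D,e}$ and $\cfg{\emptyset,\emptyset,e}\longrightarrow_D^*C$,
where $C$ is irreducible. Then $C$ is $\Fail$ or has the form $\cfg{H,R,x}$.
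\end{theorem}

Fix $D$ and a $\Theta$ that witnesses the typing. From now on, an undefined
lookup yields $\bot$, which is neither an integer nor a pointer; in particular,
$H(\kw{null})=\bot$. A \emph{valuation} $\rho$ gives each variable a value or
$\bot$. We write $\rho\models\varphi$ for truth under $\rho$ and $r^\rho$ for the
value of $r$, in both cases reading non-integer entries of $\rho$ as $0$.

A \emph{weight} is a function from pointers to $[0,\infty]$. We write $0$ and
$\infty$ for the constant weights, $\one_S$ for the indicator of a set $S$, and
$\one_p$ for $\one_{\{p\}}$. A \emph{demand} $A$ assigns a weight $A_H$ to each
heap $H$. Weights and demands are added and compared pointwise. All terms are
nonnegative, so infinite sums exist and may be rearranged.

\begin{definition}[Demands of types]
\label{def:demand}
For $v$ a value or $\bot$, define $\sem{v:\tau}^\rho$ by recursion on $\tau$:
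\begin{align*}
\sem{v:\TInt{\varphi}}^\rho_H&=0
 &&\text{if $v\in\Z$ and $\rho[\nu\mapsto v]\models\varphi$,}\\
\sem{v:\TRef{z}{\alpha}{r}}^\rho_H
 &=\sum_{j\in\Z}\cell(v\boxplus j,r,\alpha)^{\rho[z\mapsto j]}_H
 &&\text{if $v$ is a pointer,}\\
\sem{v:\tau}^\rho_H&=\infty&&\text{in all other cases,}
\end{align*}
where
\[
\cell(p,r,\alpha)^\rho_H=
\begin{cases}
r^\rho\,\one_p+\sem{H(p):\alpha}^\rho_H&\text{if }r^\rho>0,\\
0&\text{if }r^\rho=0.
\end{cases}
\]
Put $\sem{\Gamma}^\rho=\sum_{x\in\dom(\Gamma)}\sem{\rho(x):\Gamma(x)}^\rho$.
\end{definition}

\begin{definition}[Meeting a demand; locality]
A heap $H$ \emph{meets} $A$, written $H\Vdash A$, if $A_H\le\one_{\dom(H)}$.
A demand $A$ is \emph{local} if $A_{H'}=A_H$ whenever $H'(p)=H(p)$ for all $p$
with $A_H(p)>0$.
\end{definition}

A \emph{renaming into $R$} is a finite injective map $\sigma$ from variables to
$\dom(R)$. It acts on expressions by substitution, and it determines the
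valuation $R\circ\sigma$, which is $\bot$ outside $\dom(\sigma)$. A
\emph{complete run} is a finite reduction sequence that ends in an irreducible
configuration. In the next lemma, $F$ stands for the demands of the suspended
callers.

\begin{lemma}[Complete runs]
\label{lem:runs}
Let $\Gamma\vdash e:\tau\Rightarrow\Gamma'$. Let $\sigma$ be a renaming into
$R$, let $\rho=R\circ\sigma$, and let $F$ be a local demand such that
\[
 H\Vdash F+\sem{\Gamma}^\rho .
\]
Then every complete run from $\cfg{H,R,\sigma e}$ ends in $\Fail$, or in a
configuration $\cfg{H',R',w}$ where $w$ is a variable and
\[
 H'\Vdash F+\sem{\Gamma'}^\rho+\sem{R'(w):\tau}^\rho .
\]
\end{lemma}

Theorem~\ref{thm:soundness} follows by taking $\Gamma$, $H$, $R$, and $\sigma$
empty and $F=0$.

\section{Proofs}
\label{sec:proofs}

\subsection{Basic Properties of Demands}

Definition~\ref{def:demand} consults $\rho$ only to evaluate formulae. Hence, as
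for a formula, $\sem{v:\tau}^\rho$ depends only on the entries of $\rho$ for the
free variables of $\tau$, and a substitution in $\tau$ can be replaced by the
corresponding change of $\rho$. In particular, changing $\rho$ outside
$\dom(\Gamma)$ affects neither $\fml(\Gamma)$ nor the demand at a type that is
well formed under $\Gamma$. We use this without comment. Four more facts can be
read off the definition.

\begin{enumerate}
\item[(D1)] If $H\Vdash F+\sem{\Gamma}^\rho$, then no summand is $\infty$ at
 $H$. So $\rho$ maps the integer variables of $\Gamma$ to integers and its other
 variables to pointers, and $\rho\models\fml(\Gamma)$.
\item[(D2)] $\sem{\rho(x):\tau^{=x}}^\rho=\sem{\rho(x):\tau}^\rho$, because the
 added conjunct holds whenever $\rho(x)\in\Z$.
\item[(D3)] If $p$ is a pointer and $\rho(z)\in\Z$, then
 $\sem{p:\sh_z(\tau)}^\rho=\sem{p\boxplus\rho(z):\tau}^\rho$. Indeed, term $j$
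 on the left is term $j-\rho(z)$ on the right.
\item[(D4)] If $p$ is a pointer and $q=r^{\rho[z\mapsto0]}>0$, then
 \[
  \sem{p:\TRef{z}{\alpha}{r}}^\rho_H
  =q\,\one_p+\sem{H(p):\alpha}^{\rho[z\mapsto0]}_H+\tail(\alpha)_H ,
 \]
 where $\tail(\alpha)=\sum_{j\ne0}\cell(p\boxplus j,r,\alpha)^{\rho[z\mapsto j]}$.
 If this weight is not $\infty$, then $H(p)\ne\bot$, that is, $p\in\dom(H)$.
\end{enumerate}

The first lemma turns the type relations into arithmetic. It holds in every
heap, whether or not the heap meets the demands involved.

\begin{lemma}[Monotonicity and additivity]
\label{lem:arith}
Let $\rho\models\fml(\Gamma)$, and let $v$ be a value or $\bot$.
\begin{enumerate}
\item If $\Gamma\vdash\tau_1\le\tau_2$, then
 $\sem{v:\tau_1}^\rho\ge\sem{v:\tau_2}^\rho$.
\item If $\Gamma\vdash\tau_1+\tau_2\approx\tau_3$, then
 $\sem{v:\tau_1}^\rho+\sem{v:\tau_2}^\rho=\sem{v:\tau_3}^\rho$.
\end{enumerate}
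\end{lemma}

\begin{proof}
We use induction on the derivations, for all $\rho$ and $v$. Say that $v$ has
the \emph{right kind} for a type if it is an integer and the type is an integer
type, or it is a pointer and the type is a reference type. If $v$ has the wrong
kind, all the demands are $\infty$. For an integer $v$ at integer types, truth
is represented by $0$ and falsity by $\infty$, so implication gives $\ge$ and
conjunction gives $+$.

There remains a pointer $v$ at types $\tau_i=\TRef{z}{\alpha_i}{r_i}$. Fix $H$
and compare the sums term by term. For $j\in\Z$, put
\[
 \rho'=\rho[z\mapsto j],\quad p=v\boxplus j,\quad q_i=r_i^{\rho'},\quad
 d_i=\sem{H(p):\alpha_i}^{\rho'}_H .
\]
Term $j$ of the $i$th sum is $q_i\one_p+d_i$ if $q_i>0$, and is $0$ otherwise.
Also $\rho'\models\fml(\Gamma,z:\kw{int})$.

In (1), the premises and the induction hypothesis give $q_1\ge q_2$ and
$d_1\ge d_2$, which suffices.

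In (2), they give $q_1+q_2=q_3$ and $d_1+d_2=d_3$. This suffices if $q_1$ and
$q_2$ are both positive or both zero. Otherwise assume by symmetry that
$q_2=0<q_1$. We must show $d_1=d_3$. By well-formedness,
$\rho'\models\Empty(\alpha_2)$, so $d_2=0$ if $H(p)$ has the right kind for
$\alpha_2$. If it has the wrong kind, then $d_1=\infty$, since
$|\alpha_1|=|\alpha_2|$. Either way, $d_1=d_1+d_2=d_3$.
\end{proof}

Thus equivalent types have equal demands. For $\rho\models\fml(\Gamma)$, we also
obtain
\begin{align}
 \Gamma\le\Gamma'&\quad\text{implies}\quad
 \sem{\Gamma}^\rho\ge\sem{\Gamma'}^\rho,\label{eq:env}\\
 \Gamma,z{\ne}0\vdash\alpha'\approx\alpha&\quad\text{implies}\quad
 \tail(\alpha')=\tail(\alpha).\label{eq:tail}
\end{align}
For the second, apply the lemma at $\rho[z\mapsto j]$ for each $j\ne0$.

The next lemma is all that we need about changes to the heap.

\begin{lemma}[Locality]
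\label{lem:local}
Any sum of local demands is local. The demands $\sem{v:\tau}^\rho$ and
$\cell(p,r,\tau)^\rho$ are local.
\end{lemma}

\begin{proof}
A sum is positive wherever one of its terms is, which proves the first claim.
For the second we use induction on $\tau$. The demand $\sem{v:\tau}^\rho$ is
either independent of the heap or a sum of cell demands at a smaller type, so it
is local. A cell demand with $r^\rho=0$ is constant. Let $r^\rho>0$, and let
$H'$ agree with $H$ wherever $r^\rho\one_p+\sem{H(p):\tau}^\rho_H$ is positive.
Then $H'(p)=H(p)$; call this $u$. The heaps also agree wherever
$\sem{u:\tau}^\rho_H$ is positive, so $\sem{u:\tau}^\rho_{H'}=\sem{u:\tau}^\rho_H$
by the locality just shown.
\end{proof}

\subsection{The Step Rules}

We now check the invariant against each row of Figure~\ref{fig:rules}. An
operation that does not change the heap only rearranges the terms of a sum.
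Assignment and allocation also use locality.

\begin{lemma}[One step]
\label{lem:step}
Assume the hypotheses of Lemma~\ref{lem:runs}, and suppose that the typing
derivation ends in a step rule. Then $\cfg{H,R,\sigma e}$ is reducible. Each
successor other than $\Fail$ has the form $\cfg{H_1,R_1,\sigma_1e_1}$, where
$e_1$ is a continuation typed from $\Gamma_1$ in the rule, $\sigma_1$ is a
renaming into $R_1$, and
\[
 H_1\Vdash F+\sem{\Gamma_1}^{\rho_1}\qquad\text{for }\rho_1=R_1\circ\sigma_1 .
\]
The valuation $\rho_1$ agrees with $\rho$ except at the variable bound by the
rule, if there is one.
\end{lemma}

\begin{proof}
By (D1), for each $y\in\dom(\Gamma)$ the register $\sigma(y)$ exists and holds
the value $\rho(y)$, which has the right kind. Fresh registers and bases always
exist. So reduction can be blocked only by a false assertion or by access to an
unallocated cell, and we exclude these below.

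If the rule binds no variable, then $R_1=R$, and we take $\sigma_1=\sigma$. If it
binds $x$, the step puts a value $u$ in a fresh register $x'$, and the new
expression is $\sigma_1e_1$ for $\sigma_1=\sigma[x\mapsto x']$. Then
$\rho_1=\rho[x\mapsto u]$, with $x\notin\dom(\Gamma)$. In both cases
$\sem{\Gamma}^{\rho_1}=\sem{\Gamma}^\rho$ and $\rho_1\models\fml(\Gamma)$. We
therefore compute all demands at $\rho_1$ and omit this superscript. A
superscript $0$ stands for $\rho_1[z\mapsto0]$, where $z$ is the index variable
of the rule. It makes no difference for the types in $\Gamma$ and $\Gamma_1$, in
which this $z$ is not free.

Until the last two cases, $H_1=H$, and we show
$\sem{\Gamma_1}_H=\sem{\Gamma}_H$.

\pcase{\rn{T-Int}, \rn{T-Minus}, \rn{T-Null}}
The new binding has demand $0$. An integer result satisfies its equation, and an
empty reference type has ownership $0$ at every index.

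\pcase{\rn{T-If}, \rn{T-Assert}}
In the branch that is taken, the conjunct added to the type of $x$ is true, so
the demand of $x$ stays $0$. For an assertion, $\rho\models\fml(\Gamma)$ gives
$\rho\models\varphi$. The free variables of $\varphi$ hold integers, so the
runtime check succeeds.

\pcase{\rn{T-AddPtr}, \rn{T-AliasAddPtr}}
Put $p=\rho(y)$ and $u=p\boxplus\rho(z)$. For \rn{T-AddPtr}, additivity and (D3)
give
\[
 \sem{p:\Gamma(y)}=\sem{u:\tau_x}+\sem{p:\tau_y}.
\]
For \rn{T-AliasAddPtr}, either the successor is $\Fail$ or $\rho(x)=u$. In the
latter case we use $x\ne y$ and, by the same two facts,
\[
 \sem{u:\Gamma(x)}+\sem{p:\Gamma(y)}=\sem{u:\tau_x}+\sem{p:\tau_y}.
\]

\pcase{\rn{T-Deref}}
Put $p=\rho(y)$ and $u=H(p)$. The ownership $q$ at index $0$ is positive, so
$p\in\dom(H)$ by (D4). By (D4) and additivity,
\[
 \sem{p:\Gamma(y)}_H=q\,\one_p+\sem{u:\beta}^0_H+\tail(\alpha)_H+\sem{u:\tau_x}_H .
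\]
The last term is not $\infty$, so $\rho_1\models\fml(\Gamma,x:\tau_x)$, and we
may use the two equivalence premises. With (D2) and \eqref{eq:tail}, they give
$\sem{u:\alpha'}^0=\sem{u:\beta}^0$ and $\tail(\alpha')=\tail(\alpha)$. The
right-hand side is therefore $\sem{p:\Gamma_1(y)}_H+\sem{u:\Gamma_1(x)}_H$.

\pcase{\rn{T-AliasDeref}}
We have $x\ne y$, because $|\Gamma(x)|=|\alpha|\ne|\Gamma(y)|$. Put $p=\rho(y)$
and $u=\rho(x)$. Again the ownership $q$ at index $0$ is positive and
$p\in\dom(H)$. So either the successor is $\Fail$, or $H(p)=u$ and the check
succeeds. Additivity gives
\[
 \sem{u:\Gamma(x)}+\sem{u:\alpha}^0=\sem{u:\tau_x}+\sem{u:\alpha'}^0 .
\]
Add $q\,\one_p+\tail(\alpha)$ to both sides. If $H(p)=u$, then by (D4) and
\eqref{eq:tail} the two sides become, at $H$, the joint demands of $x$ and $y$
in $\Gamma$ and in $\Gamma_1$.

\pcase{\rn{T-Assign}}
We have $x\ne y$, because $|\Gamma(y)|=|\beta|=|\alpha'|=|\alpha|\ne|\Gamma(x)|$.
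Put $p=\rho(x)$, $u=\rho(y)$, and
\[
 G=F+\tail(\alpha)+\sum_{w\in\dom(\Gamma)\setminus\{x\}}\sem{\rho(w):\Gamma(w)} .
\]
The ownership at index $0$ is $1$, so by (D4) the hypothesis reads
\[
 \one_p+\sem{H(p):\alpha}^0_H+G_H\le\one_{\dom(H)} .
\]
Evaluating at $p$ gives $p\in\dom(H)$ and $G_H(p)=0$. Hence the step to
$H_1=H[p\mapsto u]$ is enabled, and $G_{H_1}=G_H$ by Lemma~\ref{lem:local}. By
the premises, Lemma~\ref{lem:arith}, (D2), and \eqref{eq:tail}, we have in every
heap
\[
 \tail(\alpha')=\tail(\alpha),\qquad
 \sem{u:\alpha'}^0+\sem{u:\tau_y}=\sem{u:\beta}+\sem{u:\tau_y}=\sem{u:\Gamma(y)} .
\]
Since $H_1(p)=u$, applying (D4) to $\Gamma_1(x)$ now gives
\[
 (F+\sem{\Gamma_1})_{H_1}=\one_p+G_{H_1}=\one_p+G_H\le\one_{\dom(H)}=\one_{\dom(H_1)} .
\]

\pcase{\rn{T-MkIntArray}, \rn{T-MkNestedArray}}
Let $B=\{(a,j)\mid0\le j<\rho(y)\}$ be the new block, which may be empty. The
demand $G=F+\sem{\Gamma}$ is local by Lemma~\ref{lem:local}, and $G_H$ vanishes
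outside $\dom(H)$, so $G_{H_1}=G_H$. By $(\dagger)$, the new pointer has
ownership $1$ on $B$ and $0$ elsewhere. The initial contents have demand $0$ at
$\alpha$: they are $0$ at a refinement that $0$ satisfies, or $\kw{null}$ at an
empty reference type. Hence
\[
 (F+\sem{\Gamma_1})_{H_1}=G_H+\one_B\le\one_{\dom(H)}+\one_B=\one_{\dom(H_1)} .
 \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:runs}}

\begin{proof}
We use lexicographic induction on the length $N$ of the run and the height of
the typing derivation, with all other data arbitrary. Reduction only extends the
register file, so $R'\circ\sigma=\rho$ for every $R'$ in the run.

One observation serves every rule that binds a variable $x$. The induction
hypothesis for its continuation, at a valuation $\rho_1=\rho[x\mapsto u]$, gives
either $\Fail$ or
\[
 H'\Vdash F+\sem{\Gamma',x:\tau'}^{\rho_1}+\sem{R'(w):\tau}^{\rho_1}.
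\]
This implies the required conclusion: drop the summand for $x$, and note that
$x$ is free in neither $\Gamma'$ nor $\tau$, by well-formedness.

\pcase{of a step rule}
By Lemma~\ref{lem:step}, $N\ge1$, and the first step reaches either $\Fail$ or a
configuration that satisfies the hypotheses for the typing of the continuation.
In the latter case, apply the induction hypothesis to the remaining $N-1$ steps.

\pcase{\rn{T-Var}}
The run has no steps, and $R(\sigma x)=\rho(x)$. Additivity and (D2) give
\[
 \sem{\Gamma}^\rho=\sem{\Gamma[x\hookleftarrow\tau_2]}^\rho+\sem{\rho(x):\tau_1^{=x}}^\rho .
\]

\pcase{\rn{T-Sub}}
By (D1) and \eqref{eq:env}, $H\Vdash F+\sem{\Gamma_1}^\rho$. Apply the induction
hypothesis to the same run and the subderivation. Unless the run ends in
$\Fail$, we get $H'\Vdash F+\sem{\Gamma_1'}^\rho+\sem{R'(w):\tau_1}^\rho$. Then
$\rho\models\fml(\Gamma_1')$ by (D1). By \eqref{eq:env} and monotonicity,
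replacing $\Gamma_1'$ and $\tau_1$ by $\Gamma'$ and $\tau$ does not increase the
demand.

\pcase{\rn{T-Let}}
The configuration can take only context steps until the bound expression becomes
a variable, and a variable is irreducible. Conversely, any step of the bound
expression gives a context step. So the given complete run begins by performing,
in context, a complete run from $\cfg{H,R,\sigma e_0}$ of length at most $N$.
Apply the induction hypothesis to that run and the subderivation for $e_0$. If
that run ends in $\Fail$, so does ours. Otherwise it ends in some
$\cfg{H_0,R_0,w_0}$ with
\begin{equation}
 H_0\Vdash F+\sem{\Gamma_0}^\rho+\sem{u:\tau_0}^\rho,\qquad u=R_0(w_0).
 \label{eq:return}
\end{equation}
In particular $u\ne\bot$, so our run goes on with a binding step to
$\cfg{H_0,R_0[x'\mapsto u],\sigma[x\mapsto x']e_1}$. The new valuation is
$\rho_1=\rho[x\mapsto u]$. Since $x$ is not free in $\Gamma_0$ or $\tau_0$,
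\eqref{eq:return} says that $H_0\Vdash F+\sem{\Gamma_0,x:\tau_0}^{\rho_1}$.
Fewer than $N$ steps remain, and the induction hypothesis for $e_1$ finishes the
case.

\pcase{\rn{T-Call}}
The function $f$ is defined in $D$, so the run begins with a call step. This
replaces the call by $\sigma_fe_f$, where $\sigma_f$ maps each $x_i$ to
$\sigma(y_i)$ and $\Delta\vdash e_f:\tau_f\Rightarrow\Delta'$. Put
\[
 \rho_f=R\circ\sigma_f,\qquad F_f=F+\sem{\Xi}^\rho .
\]
The demand $F_f$ is local by Lemma~\ref{lem:local}. We have
$\rho_f(x_i)=\rho(y_i)$, the $y_i$ are distinct, and the types in $\Theta(f)$
have no free variables other than the $x_i$. Therefore
\[
 \sem{\Delta}^{\rho_f}=\sem{\theta\Delta}^\rho,\qquad
 \sem{\Delta'}^{\rho_f}=\sem{\theta\Delta'}^\rho,\qquad
 \sem{u:\tau_f}^{\rho_f}=\sem{u:\theta\tau_f}^\rho\quad\text{for all }u.
\]
The hypothesis thus reads $H\Vdash F_f+\sem{\Delta}^{\rho_f}$. As in the previous
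case, our run next performs a complete run from $\cfg{H,R,\sigma_fe_f}$. Its
length is at most $N-1$, so the induction hypothesis applies to it with the
typing of $e_f$, whatever the height of that derivation. We obtain $\Fail$, or
else \eqref{eq:return} with $\Gamma_0=(\Xi,\theta\Delta')$ and
$\tau_0=\theta\tau_f$. From there the argument is that of \rn{T-Let}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the original proof.}
Fujiwara et al.\ use a satisfaction predicate $\mathbf{SATv}$ and an ownership
map $\mathbf{own}$. In their terms, our demand is $\mathbf{own}$ when
$\mathbf{SATv}$ holds and $\infty$ when it fails. Their paired results on
subtyping, addition, shifting, and heap update become Lemma~\ref{lem:arith},
(D3), and Lemma~\ref{lem:local}. Because the bound is $\one_{\dom(H)}$ rather
than $1$, locality also covers allocation, for which they carry out further
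inductions. Lemma~\ref{lem:step} makes a single pass over the primitive
operations, where they make separate passes for ownership, satisfaction,
preservation, and progress.

Their structural lemmas on typing derivations have no counterpart here. We only
ever use subderivations of the typing of the source program. Quantifying over
$\sigma$ takes the place of substitution, and quantifying over $F$ takes the
place of weakening. Subsumption is an ordinary case of the induction, so we need
neither inversion modulo subtyping nor transitivity of subtyping.

\paragraph{Scope of the argument.}
Considering only complete runs loses nothing, since an execution that gets stuck
is a complete run. No termination assumption is made. Lemma~\ref{lem:runs} also
shows that a returned value satisfies its type in the final heap. On the other
hand, we do not show that intermediate expressions are typable. This fact is a
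step in the original proof, but it is not part of the theorem. Unlike the
original proof, ours has not been mechanized.

\section{Related Work}
\label{sec:related}

\paragraph{\textsc{ConSORT} and its extensions.}
The calculus and Theorem~\ref{thm:soundness} are due to Fujiwara et
al.~\cite{fmsi}, who build on Toman et al.~\cite{consort} and Tanaka et
al.~\cite{tanaka}. All three papers prove soundness in the syntactic style of
Wright and Felleisen~\cite{wf}. From this line of work we keep the summation of
ownership through nested references, the use of emptiness when adding types, and
the observation that a write cannot affect a value that owns none of the written
cell. We change the form of the invariant and the induction that maintains it.

\paragraph{Potentials and quantitative logics.}
In the amortized analysis of Hofmann and Jost~\cite{hj,aara}, a type assigns a
numerical potential to a value. Potential is monotone under subtyping and
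additive under sharing, and soundness is proved by induction on evaluation and
typing while carrying an arbitrary surplus. Lemmas~\ref{lem:arith}
and~\ref{lem:runs} follow this pattern, with one account for each memory cell.
Representing falsity by $\infty$ and conjunction by addition is the device used
in the quantitative Hoare logic of Carbonneaux et al.~\cite{chrs}.

\paragraph{Fractional permissions and implicit dynamic frames.}
Fractional permissions originate with Boyland~\cite{boyland} and were brought
into separation logic by Bornat et al.~\cite{bornat}. A weight is essentially a
permission mask, as in the semantics that Parkinson and Summers~\cite{ps} give
to implicit dynamic frames~\cite{sjp}. Our locality is a numerical form of the
self-framing condition used there. Summers and Drossopoulou~\cite{sd} compute the
permissions that an assertion requires as a function of the heap, much as a
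demand does. Dardinier et al.~\cite{dms} show that allowing intermediate
permission amounts above one gives fractional assertions better algebraic laws.
We likewise add without a bound and impose the bound only on the total.

\paragraph{Semantic type soundness.}
Proving soundness by interpreting types goes back to Milner~\cite{milner}, and
counting steps to handle recursion is familiar from Appel and
McAllester~\cite{am}. Quantifying over frames in the meaning of a judgment is
also established practice; see, for example, Birkedal et al.~\cite{bty}. Timany
et al.~\cite{timany} present the semantic method within Iris, and
RefinedC~\cite{refinedc} applies it to ownership refinement types for C. The
present calculus has neither recursive types nor stored functions, so an
elementary recursion on types is enough.

\section{Conclusion}
\label{sec:conclusion}
We have proved the soundness theorem of Fujiwara et al.\ by reading types as
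additive, local demands on the heap. Operations that leave the heap alone
conserve the total demand. An assignment does not increase it, and an allocation
increases it by exactly the new cells. A natural next step is to mechanize this
argument against the existing Rocq definitions.

\end{document}
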